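# Nuclear Norm Minimization from Two Observations Per Row: A Half-Angle Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuclear norm minimization recovers a low-rank matrix when every row has enough observed entries. What does it return when every row has only two? We show that the answer is explicit. For an $m\times d$ matrix $X$ without parallel columns, each row is filled in by kernel interpolation. The kernel is obtained by reweighting the correlations between columns and applying the map $\sin\vartheta\mapsto\tan(\vartheta/2)$ to each one. Under moment conditions, this description has mean squared error $O(\sqrt{d/m})$, so it holds even when almost no pair of columns is observed together. The kernel has full rank whatever the rank of $X$, but it determines $X^TX$. As a result, ordinary nuclear norm minimization with an entrywise correction recovers a well-conditioned rank-$r$ rowspace to any fixed accuracy from $O(r^2d)$ rows. For Gaussian factors of growing rank, the singular vectors need no correction, and the imputed entries are asymptotically one half of the Bayes-optimal ones.

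## 1 Introduction

The standard convex method for completing a matrix is to minimize the nuclear norm among all matrices that agree with the observations (Candès & Recht, 2009). Its recovery guarantees require each row to have more observations than the rank. Cao, Liang & Valiant (2023) studied the opposite extreme: a tall matrix $X\in\mathbb R^{m\times d}$ with two random observations per row. The missing entries are then out of reach, but they showed that $X^TX$ can be recovered by an estimator designed for that purpose. They also reported that standard matrix completion fails to find the rowspace, and attributed this to the shortage of observations in each row.

We ask what standard matrix completion computes in this regime. Its output solves a large random semidefinite program and is far from the ground truth, so there is no evident candidate around which to analyze it.

We find the output explicitly, up to $d$ column weights that minimize a smooth convex function. The central object is the half-angle map

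$$h(x)=\frac{x}{1+\sqrt{1-x^2}}=\frac x2+\frac{x^3}{8}+\frac{x^5}{16}+\cdots,\qquad h(\sin\vartheta)=\tan(\vartheta/2)\ \text{ for }|\vartheta|\le\pi/2 .$$

When the weights are equal, nuclear norm minimization imputes each row by linear regression, as if two columns with correlation $\rho$ had correlation $h(\rho)$.

Why should a formula exist? Nuclear norm minimization is known to learn a positive semidefinite kernel shared by all rows (Argyriou et al., 2008). With two observations per row, each off-diagonal entry of that kernel is governed by one $2\times2$ problem, which $h$ solves. These separate solutions could fail to form a positive semidefinite matrix. They always form one, because the Taylor coefficients of $h$ are rescaled Catalan numbers and hence nonnegative.

The formula shows both how the method fails and what it still achieves. The higher powers in $h$ give the limiting output rank $d$, and its leading singular vectors can miss a true direction entirely. But $h$ is invertible, so the Gram matrix of the output can be corrected to give that of $X$. In two natural random models, the uncorrected singular vectors are already consistent. We also prove consistency, for Gaussian factors, of global minimizers of the factorized objective that Cao et al. used as their baseline.

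## 2 Main Result

**Notation**: for a pair of indices $S$, we write $M_S$ for the $2\times2$ principal submatrix of $M$ and $M_{\cdot S}$ for its two columns. The symbol $\operatorname{avg}_{a\ne b}$ averages over ordered pairs of distinct indices, and $\operatorname{avg}_b$ averages over $b\neq a$ with $a$ fixed. The relation $\lesssim$ hides a universal constant, and $P_E$ zeroes the unobserved entries. If $X$ has rank $r$ and right singular vectors $Q\in\mathbb R^{d\times r}$, we set $\operatorname{err}(\hat Q)=\frac1r\min_{O^TO=I_r}\|\hat QO-Q\|_F^2$.

Let $X\in\mathbb R^{m\times d}$ be a fixed matrix of any rank in which every two columns are linearly independent. The pairs $S_i=(a(i),b(i))$ are i.i.d. and uniform over ordered pairs of distinct columns, and we observe $x_i=(X_{i,a(i)},X_{i,b(i)})^T$. We study any minimizer

$$\hat X\in\operatorname*{argmin}_{W:\ P_E(W)=P_E(X)}\|W\|_{\rm nuc},\qquad\text{and put}\qquad \hat K=\Big(\frac d{2m}\hat X^T\hat X\Big)^{1/2}.\tag{1}$$

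The eigenvectors of $\hat K$ are the right singular vectors of $\hat X$.

Let $\Theta=\frac1mX^TX$, $\theta_a=\Theta_{aa}$ and $\rho_{ab}=\Theta_{ab}/\sqrt{\theta_a\theta_b}$. The column weights $t\in(0,\infty)^d$ are the unique minimizer of

$$J(t)=\frac1d\sum_a\frac{\theta_a}{t_a}+\frac12\operatorname*{avg}_{a\ne b}\phi_{ab},\qquad \phi_{ab}=\frac{t_a+t_b+\sqrt{(t_a+t_b)^2-4\rho_{ab}^2t_at_b}}2 .$$

Writing $s_a=\theta_a/t_a$, we define the **half-angle kernel** $K$, and the completion $X^\circ$ with rows $X_i^\circ$, by

$$K_{ab}=\sqrt{s_as_b}\;h\!\left(\frac{2\sqrt{t_at_b}}{t_a+t_b}\,\rho_{ab}\right),\qquad X^\circ_i=K_{\cdot S_i}K_{S_i}^{-1}x_i .\tag{2}$$

The kernel depends only on $\Theta$.

Our bounds use $\alpha=\max_a\theta_a$, the ratio $\beta=\alpha/\min_a\theta_a$, and a kurtosis $\kappa$. This is the smallest number such that $\frac1m\sum_i\langle X_i,w\rangle^4\le\kappa(w^T\Theta w)^2$ for all $w$ with at most two nonzero coordinates.

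**Theorem 2.1 (Half-angle law).** *The matrix $K$ is positive definite. If $m\ge\beta\kappa d$, then*

$$\mathbb E\left[\frac1{md}\|\hat X-X^\circ\|_F^2+\frac1{d^2}\|\hat K-K\|_F^2+\frac1d\sum_a(\hat K_{aa}-K_{aa})^2\right]\lesssim\alpha\sqrt{\frac{\beta\kappa d}m}.$$

The first consequence is that, given enough rows, the convex surrogate for rank selects a completion of the largest possible rank.

**Corollary 2.2 (Full rank).** *In the setting of Theorem 2.1,*

$$\mathbb P(\operatorname{rank}\hat X<d)\lesssim\frac{\alpha d^2}{\lambda_{\min}(K)^2}\sqrt{\frac{\beta\kappa d}m}.$$

The second is that the distortion can be undone. Let $\hat\theta_a=\frac d{2m}\sum_{i:a\in S_i}X_{ia}^2$, and define

$$\hat\Theta_{ab}=\frac{(\hat\theta_a\hat K_{bb}+\hat\theta_b\hat K_{aa})\,\hat K_{ab}}{\hat K_{aa}\hat K_{bb}+\hat K_{ab}^2},\tag{3}$$

clipped to absolute value at most $(\hat\theta_a\hat\theta_b)^{1/2}$, with $0/0=0$. Neither (1) nor (3) has a tuning parameter.

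**Corollary 2.3 (One-sided recovery).** *The map $\Theta\mapsto K$ is injective. In the setting of Theorem 2.1, for a constant $C_\beta$ depending only on $\beta$,*

$$\frac1{d^2}\mathbb E\|\hat\Theta-\Theta\|_F^2\le C_\beta\,\alpha^2\sqrt{\frac{\kappa d}m}.$$

*If $X$ has rank $r$ and $\sigma_r$ is the $r$th eigenvalue of $\Theta$, then the top $r$ eigenvectors $\hat Q$ of $\hat\Theta$ satisfy*

$$\mathbb E\operatorname{err}(\hat Q)\le 8C_\beta\,\frac{\alpha^2d^2}{r\sigma_r^2}\sqrt{\frac{\kappa d}m}.$$

For the remaining results, let $X=UV^T$, where the rows of $U$ are i.i.d. $\mathcal N(0,I_r)$ and $U$, $V$ and the mask are independent. Limits are in probability as $d\to\infty$. The **Gaussian regime** means that the rows of $V$ are i.i.d. $\mathcal N(0,I_r/r)$ and

$$r/\log d\to\infty,\qquad r/d\to0,\qquad m/(r^2d)\to\infty .$$

Let $X^{\rm or}=\mathbb E[X\mid V,\text{observations}]$ be the Bayes estimate of an oracle that knows $V$.

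**Corollary 2.4 (Gaussian factors).** *In the Gaussian regime, the top $r$ right singular vectors $\hat Q$ of $\hat X$ satisfy $\operatorname{err}(\hat Q)\to0$. The top $r$ singular values account for a fraction $\frac12+o(1)$ of $\|\hat X\|_{\rm nuc}$, and*

$$\|2\hat X-X^{\rm or}\|_F\,/\,\|X^{\rm or}\|_F\to0 .$$

**Corollary 2.5 (Fixed rank).** *Fix $r\ge2$, let the rows $v_a$ of $V$ be i.i.d. uniform on the unit sphere, and suppose $m/d\to\infty$. Define $s>0$ by $s^2=\mathbb E[(1+h(\langle v_1,v_2\rangle)^2)^{-1}]$. Then $\frac1d\|\hat K-s\,h(VV^T)\|_F\to0$, with $h$ applied entrywise. The top $r$ right singular vectors $\hat Q$ of $\hat X$ satisfy $\operatorname{err}(\hat Q)\to0$.*

The baseline of Cao et al. also caps the rank. It minimizes

$$\frac1{2m}\|P_E(\tilde U\tilde V^T-X)\|_F^2+\lambda\Big(\frac1m\|\tilde U\|_F^2+\frac1d\|\tilde V\|_F^2\Big)\tag{4}$$

over $\tilde U\in\mathbb R^{m\times r}$ and $\tilde V\in\mathbb R^{d\times r}$, with $\lambda=0.1$.

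**Theorem 2.6 (Factorized objective).** *Fix $\lambda\in(0,1/\sqrt2)$. In the Gaussian regime, for any global minimizer of (4), the top $r$ right singular vectors $\hat Q$ of $\tilde U\tilde V^T$ satisfy $\operatorname{err}(\hat Q)\to0$.*

### 2.1 Interpreting the bounds

Suppose that $\beta$ and $\kappa$ are bounded and $\sigma_r\asymp\alpha d/r$. Corollary 2.3 then reaches rowspace error $\varepsilon$ with $O(r^2d/\varepsilon^2)$ rows. For bounded entries, the guarantee of Cao et al. for their estimator is $O(r^2d\log d/\varepsilon)$. Ours saves a logarithm at fixed accuracy and is weaker when $\varepsilon\ll1/\log d$. The following examples illustrate the other conclusions.

- **Bounded entries**: if $\max_{i,a}X_{ia}^2\le L\min_a\theta_a$ and $|\rho_{ab}|\le\rho_0<1$ for $a\neq b$, then $\kappa\le2L/(1-\rho_0)$. Gaussian row factors give bounded $\kappa$ however close to parallel the columns are.

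- **Gaussian factors**: given $V$ and the observations, an estimate $W$ improves on the zero matrix by $\|X^{\rm or}\|_F^2-\|W-X^{\rm or}\|_F^2$ in expected squared error. Thus $\hat X$ asymptotically attains three quarters of the oracle's improvement, and $2\hat X$ attains all of it.

- **Spherical column factors**: the proof of Corollary 2.5 identifies the spurious singular vectors. They are the spherical harmonics of degrees $3,5,7,\dots$ evaluated at the column factors, in that order.

- **A missed direction**: take $d=5$ and $\Theta_{ab}=(1-\delta)\cos(2\pi(a-b)/5)+\delta$. By symmetry $t$ is constant, so $K$ is proportional to the circulant matrix $h(\Theta)$. At $\delta=0$ its first row is $(1,\tan9^\circ,-\tan27^\circ,-\tan27^\circ,\tan9^\circ)$. Its eigenvalues are approximately $1.92,1.92,0.43,0.43,0.30$, and the last belongs to the all-ones vector. For small $\delta>0$, that vector lies in the rank-three rowspace of $X$ but is still the last eigenvector of $K$. So the uncorrected singular vectors are not consistent in general.

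## 3 Warmup: balanced observations

We begin with a case in which the law is exact. Call the observations *balanced* if, for each unordered pair $S$, the rows observed on $S$ satisfy $\sum_i X_{i,S}X_{i,S}^T=m\binom d2^{-1}\Theta_S$. For example, repeat every row of some matrix $\binom d2$ times and reveal a different pair in each copy.

A completion is optimal if its polar factor is supported on the observed entries. We therefore look for a completion $YK$, where $Y$ is supported on the mask and $Y^TY$ is a multiple of the identity. Agreement with the data forces the $i$th row of $Y$ to be

$$y_i=K_{S_i}^{-1}x_i\ \text{ on }S_i,\qquad y_i=0\ \text{ elsewhere}.\tag{5}$$

Only rows observed on $S=\{a,b\}$ contribute to $(Y^TY)_{ab}$. Hence it suffices to have

$$K_S^{-1}\Theta_SK_S^{-1}=\operatorname{diag}(p_{ab},p_{ba}),\qquad\operatorname*{avg}_bp_{ab}=1\ \text{ for all }a.\tag{6}$$

When the columns play symmetric roles, the first condition says that $\left(\begin{smallmatrix}1&f\\f&1\end{smallmatrix}\right)^2$ is proportional to $\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$, where $f$ is the correlation in $K_S$. This gives $\rho=2f/(1+f^2)$, or $f=h(\rho)$. Lemma A.1 verifies that (2) satisfies (6) in general.

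**Proposition 3.1.** *For balanced observations, $X^\circ$ is the unique solution of (1), and $\hat K=K$.*

*Proof.* Put $c=\sqrt{2m/d}$. By (6), $Y/c$ has orthonormal columns. It is supported on the mask, so every completion $W$ satisfies

$$\|W\|_{\rm nuc}\ge\langle Y/c,W\rangle=\langle Y/c,YK\rangle=c\operatorname{tr}K=\|X^\circ\|_{\rm nuc}.$$

Equality makes $Y/c$ a subgradient at $W$, so $W=YK'$ with $K'=c^{-1}(W^TW)^{1/2}$. Then $(K'-K)_S$ annihilates the vectors $y_i$ of the rows observed on $S$. These vectors span $\mathbb R^2$, so $K'=K$. ∎

## 4 Proof sketch

### 4.1 Outline

When $m\ll d^2$, most pairs are never sampled, and the observations are far from balanced. We still use the matrix $Y$ from (5), which by (6) is a dual certificate in expectation. Let $\Delta=\hat K-K$ and $N=\frac1{2m}Y^TY-\frac1dI$, so that $\mathbb EN=0$. Suppressing $\alpha,\beta,\kappa$, the proof has three parts.

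(a) Section A.6 (basic inequality): optimality gives $\hat K_{aa}^2\le\hat\theta_a$ and, roughly,
$$\frac1m\sum_i\|\Delta_{S_i}y_i\|^2\lesssim\langle N,\Delta\rangle.$$

(b) Section A.7 (uniform deviations): for all differences of positive semidefinite matrices with bounded diagonals, both sides are within $O(\sqrt{d/m})$ of their means.

(c) Section A.2 (curvature): the weights in (6) satisfy $p_{ab}+p_{ba}\ge1$, so the mean of the left side dominates $\|\Delta\|_F^2/d^2$.

Together these give $\|\Delta\|_F^2/d^2\lesssim\sqrt{d/m}$.

### 4.2 Working without low rank

The usual analysis (Negahban & Wainwright, 2012) exploits approximate low rank of the target, whereas $K$ has full rank. We use only its bounded diagonal, through Grothendieck's inequality. The relevant factorization norm is submultiplicative under entrywise products, so one lemma handles both sides of (a). When $m/d$ is a constant, a few columns have large $\hat\theta_a$. We bound their total contribution by a variance calculation, which avoids a logarithm.

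## 5 Related Work

**Nuclear norm minimization.** Exact recovery goes back to Candès & Recht (2009). Yan et al. (2026) obtain it from $O(\mu nr\log n)$ entries of an $n\times n$ matrix with incoherence $\mu$. Results of this kind, and the approximate bounds of Negahban & Wainwright (2012), compare the output with the ground truth. We know of no earlier formula for the output at two observations per row.

**One-sided completion.** The observation model and the goal of recovering $\Theta$ are those of Cao et al. (2023). Zhang et al. (2026) treat Bernoulli sampling with a constant expected number of entries per row. In a mixture model, they obtain a guarantee for local minima from a number of rows of order $dr^5\log d$ at fixed accuracy. Montanari & Sun (2018) and Cai et al. (2021) analyze spectral estimators. All of these methods begin by forming products of observed entries, whereas (1) completes $X$ itself.

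**Multi-task learning.** The interpretation of the nuclear norm as learning a shared kernel is due to Argyriou et al. (2008). Our contribution is to determine that kernel. Pontil & Maurer (2013) and Boursier et al. (2022) give error bounds with few samples per task. The latter observe in simulations with Gaussian features that the estimated subspace converges as tasks are added, and leave a proof open. For two coordinate measurements per task, Theorem 2.1 identifies the limit, which may or may not be the true subspace.

**Techniques.** That power series with nonnegative coefficients preserve positive semidefiniteness is classical (Schoenberg, 1942). Lemma A.3 is a weighted version of the max-norm bound of Srebro & Shraibman (2005). Guédon & Vershynin (2016) use Grothendieck's inequality in a similar way for semidefinite programs on sparse random graphs.

## 6 Conclusion and Future Directions

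With two observations per row, nuclear norm minimization computes an explicit, invertible, full-rank distortion of the Gram matrix. We have not shown that the rate in Theorem 2.1 is optimal, and a rank-$r$ truncation of (3) may converge faster. Theorem 2.6 is asymptotic and concerns global minimizers. We ran no experiments, so we do not know whether finite size or optimization explains the synthetic results of Cao et al. With three or more observations per row the local problems overlap, and describing the limiting kernel remains open.

## A Proofs

### A.1 Notation and standard tools

We identify a vector supported on $S_i$ with its restriction to $S_i$. We keep $c=\sqrt{2m/d}$, and $Y$, $N$, $\Delta$ as in Sections 3 and 4. Multiplying $X$ by a positive scalar multiplies $t,K,\hat K,\hat X,X^\circ$ by that scalar, so we may normalize $\alpha=1$ when convenient.

Let $\gamma_2(M)$ be the minimum of $\max_a\|z_a\|\max_b\|z'_b\|$ over representations $M_{ab}=\langle z_a,z'_b\rangle$. This is a norm, and it is submultiplicative under entrywise products. It equals $\max_aM_{aa}$ for $M\succeq0$, and equals the largest absolute entry for a rank-one matrix. We use two further results.

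- **Grothendieck's inequality**: for every real $d\times d$ matrix $G$,
$$\sup_{\gamma_2(M)\le1}|\langle G,M\rangle|\le2\max_{z,z'\in\{\pm1\}^d}z^TGz'.$$
- **Davis–Kahan** (Yu et al., 2015, Theorem 2): let $M,\hat M$ be symmetric with top $r$ eigenvectors $Q,\hat Q$. If the $r$th and $(r+1)$th eigenvalues of $M$ differ by $g>0$, then $\min_O\|\hat QO-Q\|_F^2\le8\|\hat M-M\|_F^2/g^2$.

Finally, independence of the pairs gives

$$\mathbb E\hat\theta_a=\theta_a,\qquad\operatorname{Var}\hat\theta_a\le\Big(\frac d{2m}\Big)^2\frac2d\sum_iX_{ia}^4\le\frac{\kappa\alpha^2d}{2m}.\tag{7}$$

### A.2 The half-angle kernel

**Lemma A.1.** *The function $J$ has a unique minimizer $t$, and $\sqrt{\theta_a}\le t_a\le\sqrt{2\alpha}$. The matrix $K$ is positive definite, has diagonal $s_a\le\sqrt{\theta_a}$, and satisfies (6) with*

$$0<p_{ab}\le2\beta,\qquad p_{ab}+p_{ba}\ge1.$$

*Proof.* **Existence.** The radicand in $\phi_{ab}$ is $t_a^2+t_b^2+2(1-2\rho_{ab}^2)t_at_b$. This is a positive semidefinite quadratic form, and it is positive on $(0,\infty)^2$ because $|\rho_{ab}|<1$. So $\phi_{ab}$ is smooth and convex there. The terms $\theta_a/t_a$ make $J$ strictly convex, and $J\to\infty$ if any coordinate tends to $0$ or $\infty$.

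**Positivity.** Put $\tilde\rho_{ab}=\frac{2\sqrt{t_at_b}}{t_a+t_b}\rho_{ab}$. The first factor equals $\int_0^\infty2\sqrt{t_at_b}\,e^{-t_az}e^{-t_bz}\,dz$, so it forms a Gram matrix. By the Schur product theorem, $\tilde\rho$ and all its entrywise powers are positive semidefinite.

The matrix $\tilde\rho$ has unit diagonal and off-diagonal entries in $(-1,1)$. Its entrywise powers therefore tend to $I$ and are eventually positive definite. On $[-1,1]$ we have

$$h(x)=\sum_{k\ge0}\frac1{k+1}\binom{2k}k\Big(\frac x2\Big)^{2k+1}.$$

Hence $h(\tilde\rho)\succ0$ and $K\succ0$. Since $h(1)=1$, we have $K_{aa}=s_a$.

**One pair.** The following calculation is valid at every $t$, with $s$ and $K$ defined from $t$ by (2). Fix $a\ne b$ and let $f=h(\tilde\rho_{ab})$, so that $|f|<1$ and $\tilde\rho_{ab}=2f/(1+f^2)$. Define $q_{ab},q_{ba}$ by

$$t_a=q_{ab}+f^2q_{ba},\qquad t_b=f^2q_{ab}+q_{ba}.\tag{8}$$

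Let $F=\left(\begin{smallmatrix}1&f\\f&1\end{smallmatrix}\right)$. The matrix $F\operatorname{diag}(q_{ab},q_{ba})F$ has diagonal $(t_a,t_b)$ and off-diagonal entry

$$f(q_{ab}+q_{ba})=\frac{f(t_a+t_b)}{1+f^2}=\rho_{ab}\sqrt{t_at_b}=\frac{\Theta_{ab}}{\sqrt{s_as_b}}.\tag{9}$$

Multiplying on both sides by $\operatorname{diag}(\sqrt{s_a},\sqrt{s_b})$ gives $\Theta_S=K_S\operatorname{diag}(p_{ab},p_{ba})K_S$, where $p_{ab}=q_{ab}/s_a$. Because $\Theta_S\succ0$, all $p_{ab}$ and $q_{ab}$ are positive.

**Stationarity.** The square root in $\phi_{ab}$ equals $D=(t_a+t_b)(1-f^2)/(1+f^2)$. Writing $\partial_a=\partial/\partial t_a$, homogeneity and direct differentiation give

$$t_a\partial_a\phi_{ab}+t_b\partial_b\phi_{ab}=\phi_{ab}=\frac{t_a+t_b}{1+f^2}=q_{ab}+q_{ba},$$

$$t_a\partial_a\phi_{ab}-t_b\partial_b\phi_{ab}=\frac12\Big(t_a-t_b+\frac{t_a^2-t_b^2}D\Big)=\frac{t_a-t_b}{1-f^2}=q_{ab}-q_{ba}.$$

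Thus $t_a\partial_a\phi_{ab}=q_{ab}$, and

$$d\,t_a\,\partial_aJ=-s_a+\operatorname*{avg}_bq_{ab}.\tag{10}$$

At the minimizer this vanishes, which proves (6).

**Bounds.** By (8), $q_{ab}\le t_a$. So (10) gives $s_a\le t_a$, that is, $s_a\le\sqrt{\theta_a}\le t_a$. If $t_a$ is the largest coordinate, then $q_{ab}\ge q_{ba}$, and hence $q_{ab}\ge t_a/2$, for every $b$. For this $a$ we get $s_a\ge t_a/2$, so $t_a^2\le2\alpha$. Consequently $p_{ab}\le t_a^2/\theta_a\le2\beta$ for all pairs. Finally, $t_a$ and $t_b$ are at most $q_{ab}+q_{ba}$, so

$$p_{ab}+p_{ba}\ge q_{ab}/t_a+q_{ba}/t_b\ge1.\qquad∎$$

### A.3 Rank and one-sided recovery

*Proof of Corollary 2.2.* If $\hat K$ is singular, then $\|\Delta\|_F\ge\lambda_{\min}(K)$. Apply Markov's inequality and Theorem 2.1. ∎

*Proof of Corollary 2.3.* The kernel determines $s_a=K_{aa}$ and $f_{ab}=K_{ab}/\sqrt{s_as_b}$. By (8) and (10),

$$s_a=\operatorname*{avg}_b\frac{t_a-f_{ab}^2t_b}{1-f_{ab}^4}.$$

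This linear system for $t$ is strictly diagonally dominant. So $K$ determines $t$, and then determines $\Theta$ through $\theta_a=s_at_a$ and (9).

Now normalize $\alpha=1$. Write (3), including the clipping, as $\hat\Theta_{ab}=\Psi(\hat z)$ with $\hat z=(\hat\theta_a,\hat\theta_b,\hat K_{aa},\hat K_{bb},\hat K_{ab})$. Let $z$ be the same vector without hats. Equation (9) gives $\Psi(z)=\Theta_{ab}$ for $a\neq b$, and the case $a=b$ is immediate.

All coordinates of $z$ have absolute value at most $1$, and the first four are at least $1/(\sqrt2\beta)$. So on the ball of radius $1/(4\beta)$ about $z$, the map $\Psi$ is Lipschitz with a constant depending only on $\beta$. Outside that ball, clipping gives

$$|\Psi(\hat z)-\Psi(z)|\le2+\|\hat z-z\|\le(8\beta+1)\|\hat z-z\|.$$

Square these bounds, average over $a,b$, and apply Theorem 2.1 and (7). The rowspace bound follows from Davis–Kahan. ∎

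### A.4 Gaussian factors

Let $\Gamma=VV^T$ and $\Pi=QQ^T$. The estimates in this section hold with probability tending to one. See Vershynin (2018) for the Gaussian inequalities used.

The singular values of $U$ are $\sqrt m(1+o(1))$. Chevet's inequality and Gaussian concentration give $\sup_{\|z\|=1}\|Uz\|_4\lesssim m^{1/4}+\sqrt r$. Since $m\ge r^2$, it follows that $\kappa=O(1)$ for every $V$. These facts also hold in the setting of Corollary 2.5.

In the Gaussian regime, the singular values of $V$ are $\sqrt{d/r}\,(1+o(1))$. Bernstein's inequality and a union bound give $\max_{a,b}|\Gamma_{ab}-I_{ab}|=O(\sqrt{\log d/r})$. Therefore, for both $M=\Gamma$ and $M=\Theta$,

$$\max_{a,b}|M_{ab}-I_{ab}|=o(1),\qquad\|M-\tfrac dr\Pi\|_{\rm op}=o(d/r),\qquad\|M-\tfrac dr\Pi\|_F^2=o(d^2/r).\tag{11}$$

In particular $\alpha,\beta\to1$.

*Proof of Corollary 2.4.* For $a\ne b$ we have $|f_{ab}|\le|\rho_{ab}|=o(1)$, and the $q_{ab}$ are bounded. So (8) and (10) give $s_a=t_a+o(1)$ uniformly. Since $s_at_a=1+o(1)$, both tend to $1$. By (2), $K_{ab}=(\frac12+o(1))\Theta_{ab}$ uniformly over $a\neq b$. The diagonal contributes only $O(d)$ to squared Frobenius norms, so

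$$\|2K-\Theta\|_F^2=o(d^2/r).$$

Apply Theorem 2.1 conditionally on $X$. Its right side is $o(1/r)$, so

$$\|\hat K-\tfrac d{2r}\Pi\|_F^2=o(d^2/r),\qquad\operatorname{tr}\hat K=(1+o(1))d,\qquad\|\hat X-X^\circ\|_F^2=o(md/r).$$

Davis–Kahan gives $\operatorname{err}(\hat Q)\to0$. By the Hoffman–Wielandt and Cauchy–Schwarz inequalities, the top $r$ eigenvalues of $\hat K$ sum to $d/2+o(d)$.

The oracle has rows $X_i^{\rm or}=\Gamma_{\cdot S_i}\Gamma_{S_i}^{-1}x_i$. The blocks $K_S,\Gamma_S,\Theta_S$ are all $I+o(1)$, uniformly in $S$. Averaging over the mask gives

$$\begin{aligned}\mathbb E\|2X^\circ-X^{\rm or}\|_F^2&=m\operatorname*{avg}_S\big\|(2K_{\cdot S}K_S^{-1}-\Gamma_{\cdot S}\Gamma_S^{-1})\Theta_S^{1/2}\big\|_F^2\\&\lesssim\frac md\Big(\|2K-\Gamma\|_F^2+o(1)\|\Gamma\|_F^2\Big)=o(md/r).\end{aligned}$$

Finally, the nonzero eigenvalues of $\Gamma$ are $(1+o(1))d/r$, so $\|X_i^{\rm or}\|^2=(1+o(1))\frac dr\,x_i^T\Gamma_{S_i}^{-1}x_i$ uniformly in $i$. These quadratic forms are i.i.d. $\chi^2_2$ variables. Hence $\|X^{\rm or}\|_F^2=(2+o(1))md/r$, which proves the last claim. ∎

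### A.5 Fixed rank

*Proof of Corollary 2.5.* Here $\max_{a,b}|\Theta_{ab}-\Gamma_{ab}|\to0$ and $\kappa=O(1)$. At the constant vector $t^0=(1/s,\dots,1/s)$, equations (8) and (10) give

$$d\,\partial_aJ(t^0)=-\theta_as^2+\operatorname*{avg}_b\frac1{1+h(\rho_{ab})^2}.$$

This tends to zero uniformly in $a$, by rotation invariance, Hoeffding's inequality and uniform continuity of $h$. Both $t$ and $t^0$ eventually lie in $[\frac12,2]^d$, where the Hessian of $d\cdot J$ is at least $\frac15I$. Thus $\|t-t^0\|^2=o(d)$. Uniform continuity in (2) gives $\|K-s\,h(\Gamma)\|_F=o(d)$, and Theorem 2.1 transfers this to $\hat K$.

By the Funk–Hecke formula, the kernel $\langle v,v'\rangle^n$ acts as a scalar on spherical harmonics of degree $\ell$. That scalar is positive if $n-\ell$ is nonnegative and even, and is zero otherwise. In the positive case, passing from $\ell$ to $\ell+2$ multiplies it by $(n-\ell)/(n+\ell+r)<1$. Summing the series for $h$, the kernel $h(\langle v,v'\rangle)$ has eigenvalues $\mu_1>\mu_3>\cdots>0$ in odd degrees and zero in even degrees.

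Its expansion converges uniformly by Mercer's theorem. Given $\delta>0$, truncate it at a degree $L\ge3$ with uniform error at most $\delta$. By the law of large numbers, the finitely many remaining harmonics, evaluated at $v_1,\dots,v_d$ and divided by $\sqrt d$, are asymptotically orthonormal. Orthonormalize them, starting with degree one. This gives mutually orthogonal projections $\Pi_1=\Pi,\Pi_3,\dots$ such that

$$\Big\|\frac1dh(\Gamma)-\sum_{\ell\le L,\ \ell\text{ odd}}\mu_\ell\Pi_\ell\Big\|_F\le\delta+o(1).$$

Apply Davis–Kahan to $\hat K/(sd)$ with gap $\mu_1-\mu_3$, and let $\delta\to0$. ∎

### A.6 Basic inequality

**Lemma A.2.** *For every mask, $\hat K_{aa}^2\le\hat\theta_a$. Moreover, $\hat X=\hat Y\hat K$ for a matrix $\hat Y$ supported on the mask, such that the rows $w_i$ of $\hat Y-Y$ satisfy*

$$\hat K_{S_i}w_i=-\Delta_{S_i}y_i,\qquad T:=\frac1{2m}\sum_iw_i^T\hat Kw_i\le\langle N,\Delta\rangle.$$

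*Proof.* By optimality, the nuclear norm has a subgradient at $\hat X$ that is supported on the mask. Call it $\hat Y/c$. A subgradient has operator norm at most one. It maps each right singular vector with nonzero singular value to the matching left one, and its transpose does the reverse. Therefore

$$\|\hat Y\|_{\rm op}\le c,\qquad\hat X=\hat Y\hat K,\qquad\hat Y^T\hat X=c^2\hat K.$$

By Cauchy–Schwarz, $c^2\hat K_{aa}=\sum_{i:a\in S_i}\hat Y_{ia}X_{ia}\le c^2\hat\theta_a^{1/2}$. Agreement with the data reads $\hat K_{S_i}(y_i+w_i)=x_i=K_{S_i}y_i$, which is the identity for $w_i$.

Since $X^\circ=YK$ is feasible,

$$c\operatorname{tr}\hat K=\|\hat X\|_{\rm nuc}\le\|YK^{1/2}\|_F\|K^{1/2}\|_F\le\frac1{2c}\langle Y^TY,K\rangle+\frac c2\operatorname{tr}K.$$

Since $Y$ is supported on the mask, $\langle Y,\hat Y\hat K\rangle=\langle Y,X^\circ\rangle=\langle Y^TY,K\rangle$. Expanding $T$ and then using the last display gives

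$$\begin{aligned}2mT&=c^2\operatorname{tr}\hat K-2\langle Y^TY,K\rangle+\langle Y^TY,\hat K\rangle\\&=\langle Y^TY-c^2I,\Delta\rangle+\big(2c^2\operatorname{tr}\hat K-\langle Y^TY,K\rangle-c^2\operatorname{tr}K\big)\le2m\langle N,\Delta\rangle.\qquad∎\end{aligned}$$

### A.7 Uniform deviations

**Lemma A.3.** *For each $i$, let $\xi_i$ be a deterministic function of $(i,S_i)$. Then*

$$\mathbb E\sup_{\gamma_2(M)\le1}\Big|\frac1m\sum_i\big(\xi_iM_{a(i)b(i)}-\mathbb E[\xi_iM_{a(i)b(i)}]\big)\Big|\le7\sqrt{\frac dm}\Big(\frac1m\sum_i\mathbb E\xi_i^2\Big)^{1/2}.$$

*Proof.* The summands are independent. Symmetrization with independent signs $\varepsilon_i$, followed by Grothendieck's inequality, bounds the left side by

$$\frac4m\,\mathbb E\max_{z,z'\in\{\pm1\}^d}\sum_i\varepsilon_i\xi_iz_{a(i)}z'_{b(i)}.$$

Given the mask, this is a maximum of $4^d$ sub-Gaussian variables with variance proxy $\sum_i\xi_i^2$. Its conditional mean is at most $(2d\log4\sum_i\xi_i^2)^{1/2}$. Jensen's inequality finishes the proof. ∎

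### A.8 Proof of Theorem 2.1

Positive definiteness is part of Lemma A.1. Normalize $\alpha=1$, so that $|K_{ab}|\le1$, and put $\epsilon=\sqrt{\beta\kappa d/m}\le1$.

**Moments.** For a fixed pair $S=(a,b)$, the vectors $K_S^{-1}X_{i,S}$, $1\le i\le m$, have second moment matrix $\operatorname{diag}(p_{ab},p_{ba})$. Each of their coordinates is a linear form in two entries of $X_i$. Hence $\mathbb EN=0$, and

$$\frac1m\sum_i\mathbb E\|y_i\|^4\le4\kappa\operatorname*{avg}_{a\ne b}p_{ab}^2\le8\beta\kappa.\tag{12}$$

Let $Z$ be the sum of the suprema in Lemma A.3 for the three choices $\xi_i=y_{i,a(i)}^2$, $y_{i,b(i)}^2$ and $y_{i,a(i)}y_{i,b(i)}$. Then $\mathbb EZ\lesssim\epsilon$. Define

$$\nu_a=\frac d{2m}\sum_{i:a\in S_i}\|y_i\|^2,\qquad\nu'_a=\frac d{2m}\sum_iy_{ia}^2.$$

We have $\mathbb E\nu_a=\operatorname{avg}_b(p_{ab}+p_{ba})\le3\beta$ and $\mathbb E\nu_a'=1$. By independence and (12), both $\frac1d\sum_a\operatorname{Var}\nu_a$ and $\frac1d\sum_a\operatorname{Var}\nu'_a$ are at most $4\epsilon^2$. Together with (7), this shows that

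$$R:=\frac1d\sum_a\big[\beta(\hat\theta_a-\theta_a)^2+(\nu_a-\mathbb E\nu_a)^2\big]\qquad\text{satisfies}\qquad\mathbb ER\le5\epsilon^2.$$

**Heavy columns.** Let $B=\{a:\hat\theta_a>4\}$ and $\omega_a=\hat\theta_a^{1/2}\,\mathbf 1\{a\in B\}$. For $a\in B$ we have $1\le\omega_a\le\omega_a^2\le\omega_a^4\le2(\hat\theta_a-\theta_a)^2$. Also $\omega_a^2\nu_a\le3\beta\omega_a^2+\omega_a^4+(\nu_a-\mathbb E\nu_a)^2$. Therefore

$$\frac1d\sum_a\omega_a^2(1+\nu_a)\lesssim R.\tag{13}$$

Let $\Delta'$ be $\Delta$ with the rows and columns in $B$ set to zero. Since $\hat K\succeq0$ and $\hat K_{aa}^2\le\hat\theta_a$,

$$\gamma_2(\Delta')\le3,\qquad|\Delta_{ab}-\Delta'_{ab}|\le\tfrac32\max(\omega_a,\omega_b).\tag{14}$$

**The linear term.** For a symmetric matrix $M$, the quantity $\langle N,M\rangle$ is the centered version of $\frac1{2m}\sum_iy_i^TMy_i$. For $y$ supported on $(a,b)$,

$$y^TMy=y_a^2M_{aa}+y_b^2M_{bb}+2y_ay_bM_{ab}.$$

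When $M=\Delta'$, the three coefficients, viewed as matrices indexed by $(a,b)$, have bounded $\gamma_2$ norm. So $|\langle N,\Delta'\rangle|\lesssim Z$. By (14) and (13),

$$|\langle N,\Delta-\Delta'\rangle|\le\frac3d\sum_a\omega_a\nu_a+\frac3{2d}\sum_a\omega_a\lesssim R.$$

Lemma A.2 now gives

$$T\lesssim Z+R.\tag{15}$$

**The quadratic term.** If $S_i$ avoids $B$, then $\|\hat K_{S_i}\|_{\rm op}\le4$, and Lemma A.2 gives

$$\|\Delta'_{S_i}y_i\|^2=\|\hat K_{S_i}w_i\|^2\le4w_i^T\hat Kw_i.$$

For the other rows, $\|\Delta'_{S_i}y_i\|^2\le36\|y_i\|^2$. Consequently

$$\frac1{2m}\sum_i\|\Delta'_{S_i}y_i\|^2\le4T+\frac{36}d\sum_{a\in B}\nu_a\lesssim Z+R.\tag{16}$$

For a symmetric $M$, expand

$$\|M_Sy\|^2=y_a^2(M_{aa}^2+M_{ab}^2)+y_b^2(M_{bb}^2+M_{ab}^2)+2y_ay_bM_{ab}(M_{aa}+M_{bb}).$$

If $\gamma_2(M)\le3$, these coefficients again have bounded $\gamma_2$ norm. So, simultaneously for all such $M$, the average $\frac1{2m}\sum_i\|M_{S_i}y_i\|^2$ is within $O(Z)$ of its mean. By Lemma A.1, that mean is

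$$\frac1d\sum_aM_{aa}^2+\frac12\operatorname*{avg}_{a\ne b}(p_{ab}+p_{ba})M_{ab}^2\ \ge\ \frac12\|M\|_\star^2,$$

where $\|M\|_\star^2:=\frac1{d^2}\|M\|_F^2+\frac1d\sum_aM_{aa}^2$. Taking $M=\Delta'$ and using (16) yields $\|\Delta'\|_\star^2\lesssim Z+R$. By (13) and (14), $\|\Delta-\Delta'\|_\star^2\lesssim R$. Thus $\mathbb E\|\Delta\|_\star^2\lesssim\epsilon$, which proves both bounds on $\hat K$.

**The completed entries.** Write $\hat X-X^\circ=(\hat Y-Y)\hat K+Y\Delta$, and let $\bar\theta=\frac1d\sum_a\hat\theta_a$.

On the event $\bar\theta\le4$, we have $\|\hat K\|_{\rm op}\le\operatorname{tr}\hat K\le2d$. Hence $\frac1{md}\|(\hat Y-Y)\hat K\|_F^2\le4T$, which is controlled by (15). On the same event,

$$\|\Delta e_a\|^2\le2\hat K_{aa}\operatorname{tr}\hat K+2d\le d\,(4\hat\theta_a^{1/2}+2).$$

Each $y_i$ has at most two nonzero coordinates, so

$$\frac1{md}\|Y\Delta\|_F^2\le\frac4{d^2}\sum_a\nu'_a\|\Delta e_a\|^2\le\frac4{d^2}\|\Delta\|_F^2+\frac4d\sum_a|\nu'_a-1|\,(4\hat\theta_a^{1/2}+2).$$

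By Cauchy–Schwarz and the variance bound for $\nu'$, the right side has mean $O(\epsilon)$.

On the event $\bar\theta>4$, we have $R\ge(\bar\theta-1)^2\ge\bar\theta$. This event therefore has probability $O(\epsilon^2)$. On it,

$$\frac1{md}\|\hat X\|_F^2=\frac2{d^2}\|\hat K\|_F^2\le2\bar\theta\le2R,\qquad\frac1{md}\|X^\circ\|_F^2\le\frac4d\sum_a\nu'_a.$$

The last quantity has bounded second moment. By Cauchy–Schwarz, this event also contributes $O(\epsilon)$ to the expected error. ∎

### A.9 Proof of Theorem 2.6

Let $\eta=\sqrt2\lambda$ and $\zeta=1-\eta>0$. Constants may depend on $\eta$, and the estimates hold with probability tending to one.

**Reduction to a kernel.** Put $A=\tilde V\tilde V^T/\sqrt2$, $\Sigma=A+\eta I$ and $\tau_a=\Sigma_{aa}$. Minimizing (4) over $\tilde U$ is a ridge regression in each row. Up to an additive constant, the resulting value is $\eta\hat{\mathcal L}(A)$, where

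$$\hat{\mathcal L}(A)=\frac1d\operatorname{tr}\Sigma+\frac1{2m}\sum_ix_i^T\Sigma_{S_i}^{-1}x_i.$$

So $A$ minimizes $\hat{\mathcal L}$ over positive semidefinite matrices of rank at most $r$. Stationarity in (4) gives $\frac1m\tilde U^T\tilde U=\frac1d\tilde V^T\tilde V$, so the Gram matrix of $\tilde U\tilde V^T$ is $\frac{2m}dA^2$. By (11) and Davis–Kahan, it suffices to show that $\|A-\zeta\Theta\|_F^2=o(d^2/r)$.

**Uniform convergence.** Setting row $a$ of $\tilde V$ to zero cannot decrease (4), which gives $A_{aa}\le\hat\theta_a/\eta$. Given $V$, the variable $\hat\theta_a$ is distributed as $\frac d{2m}\Gamma_{aa}\chi^2_{n}$ with $n\sim\operatorname{Bin}(m,2/d)$. Since $m/d\gg\log d$, Chernoff bounds give $\max_a\hat\theta_a\le2$.

Consider the class of all $A\succeq0$ with diagonal at most $2/\eta$, on which $\eta\le\tau_a\le3/\eta$. The matrix $F_{ab}=A_{ab}/\sqrt{\tau_a\tau_b}$ has $\gamma_2(F)\le1-\eta^2/3$. The entries of $\Sigma_S^{-1}$ are

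$$\frac1{\tau_a}\sum_{k\ge0}F_{ab}^{2k},\qquad\frac1{\tau_b}\sum_{k\ge0}F_{ab}^{2k},\qquad-\frac1{\sqrt{\tau_a\tau_b}}\sum_{k\ge0}F_{ab}^{2k+1},$$

and each has bounded $\gamma_2$ norm as a matrix indexed by $(a,b)$. By Lemma A.3, $\hat{\mathcal L}$ is within $o(1/r)$ of its mean $\mathcal L$ over the mask, uniformly on this class. Inverting $\Sigma_S$ gives

$$\mathcal L(A)=\frac2d\sum_a\sqrt{\theta_a}+\frac1d\sum_a\frac{(\tau_a-\sqrt{\theta_a})^2}{\tau_a}+\operatorname*{avg}_{a\ne b}g_{ab},$$

$$g_{ab}=\frac{\frac12(\theta_a/\tau_a+\theta_b/\tau_b)A_{ab}^2-\Theta_{ab}A_{ab}}{\tau_a\tau_b-A_{ab}^2}.$$

**Comparison.** The matrix with entries $\rho_{ab}(\sqrt{\theta_a}-\eta)^{1/2}(\sqrt{\theta_b}-\eta)^{1/2}$ has rank $r$ and lies in the class. For it, $\tau_a=\sqrt{\theta_a}$ and $g_{ab}=(\zeta^2-\zeta+o(1))\Theta_{ab}^2$. By (11), $\operatorname{avg}_{a\neq b}\Theta_{ab}^2=(1+o(1))/r$. The minimizer therefore satisfies

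$$\frac1d\sum_a\frac{(\tau_a-\sqrt{\theta_a})^2}{\tau_a}+\operatorname*{avg}_{a\ne b}g_{ab}\le\frac{\zeta^2-\zeta+o(1)}r.\tag{17}$$

The denominator of $g_{ab}$ lies in $[\eta^2,9/\eta^2]$, so $g_{ab}\ge c_1A_{ab}^2-c_2\Theta_{ab}^2$ for constants $c_1,c_2>0$. Hence (17) implies $\|A\|_F^2=O(d^2/r)$ and $\sum_a(\tau_a-\sqrt{\theta_a})^2=O(d/r)$.

Let $B'=\{a:|\tau_a-\sqrt{\theta_a}|>r^{-1/4}\}$, so that $|B'|=o(d)$. Let $A'$ be $A$ with these rows and columns set to zero. Then $\operatorname{tr}A'=(\zeta+o(1))d$.

Consider a pair avoiding $B'$. The denominator of $g_{ab}$ is at most $1+o(1)$. If the numerator is negative, then $|A_{ab}|\le2|\Theta_{ab}|=o(1)$, so the denominator equals $1+o(1)$. In either case,

$$g_{ab}\ge A_{ab}^2-\Theta_{ab}A_{ab}-o(1)(A_{ab}^2+\Theta_{ab}^2).$$

For pairs meeting $B'$, use $g_{ab}\ge c_1A_{ab}^2-c_2\Theta_{ab}^2$ together with $\sum_b\Theta_{ab}^2\le\theta_a\|\Theta\|_{\rm op}=O(d/r)$. Diagonal terms contribute $O(d)=o(d^2/r)$. Thus (17) yields

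$$\|A'\|_F^2-\langle A',\Theta\rangle+c_1\|A-A'\|_F^2\le(\zeta^2-\zeta+o(1))\frac{d^2}r.$$

On the other hand, $A'$ is positive semidefinite of rank at most $r$, so

$$\|A'\|_F^2\ge\frac{(\operatorname{tr}A')^2}r=(\zeta^2+o(1))\frac{d^2}r,\qquad\langle A',\Theta\rangle\le\|\Theta\|_{\rm op}\operatorname{tr}A'=(\zeta+o(1))\frac{d^2}r.$$

Both inequalities must be tight up to $o(d^2/r)$, and $\|A-A'\|_F^2=o(d^2/r)$. Expanding the square gives

$$\|A'-\zeta\Theta\|_F^2=(\zeta^2-2\zeta^2+\zeta^2+o(1))\frac{d^2}r=o(d^2/r).$$

Hence $\|A-\zeta\Theta\|_F^2=o(d^2/r)$, as required. ∎
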